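# Mixed effects models for extreme value index regression with bounded area sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value index regression with random effects is designed for many small areas, yet its asymptotic theory lets the sample size of every area diverge. We ask what can be learned when each area contributes a fixed number $n$ of observations and only the number $J$ of areas grows. The random effects distribution and the slowly varying function are both unknown. For the nested error model with bounded random effects, every $n\ge2$ permits consistent estimation. The minimax rate is $(\log_mJ)^{-n}$ for the intercept and the variance component, and $(\log_mJ)^{-1}$ for the random effects distribution, where $\log_m$ is the $m$-fold iterated logarithm. If the tail indices lie in $[a,b]$, the Hall exponent is $\beta$, and $(b-a)/\beta$ is not an integer, then $m=\lceil(b-a)/\beta\rceil$. The required number of areas is therefore a tower of exponentials whose height is set by the heterogeneity of the areas. We also find the smallest area size that guarantees identifiability with random slopes.

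*Keywords: Extreme value index regression; Hall class; Identifiability; Minimax rate; Mixed effects model*

## 1 Introduction

Heavy-tailed data often come from many subgroups, called areas, none of which is large enough for a separate extreme value analysis. Information must then be combined across areas.

For a single sample, the best accuracy for the extreme value index (EVI) is polynomial in the sample size (see Hall and Welsh 1984; Drees 2001). Methods are also available for regression (see Wang and Tsai 2009) and for pooling several samples (see Daouia, Padoan, and Stupfler 2024). Momoki and Yoshida (2023) introduced a mixed effects model (MEM) in which the log-EVI contains Gaussian random effects, and Momoki and Yoshida (2026) allowed these effects to be correlated. Both studies let the number of threshold exceedances in every area diverge. The first sets aside the scenario of bounded area sizes, because fixed thresholds leave a bias that does not vanish. It also lists non-Gaussian random effects as future work.

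This study asks whether that obstacle belongs to the estimator or to the model. Can more areas replace larger areas, and if so, how many are needed?

With bounded area sizes, the MEM is a nonparametric mixture observed in small groups. General identification results for such mixtures use three observations per group and a rank or completeness condition (see Hall and Zhou 2003; Hu and Schennach 2008; Allman, Matias, and Rhodes 2009). Two observations can suffice for finite mixtures that are jointly irreducible (see Vandermeulen and Scott 2019; Ritchie, Vandermeulen, and Scott 2020). Closest to our setting, Hohmann and Holzmann (2013) and Jochmans, Henry, and Salanié (2017) use tail dominance to identify and estimate mixtures of two components. For a continuum of components with a known exponential kernel, the available rates are powers of a single logarithm (see Rebafka and Roueff 2015).

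The MEM has a continuum of components and an unknown kernel. We show that two observations per area still suffice in the nested error model, but that the cost is of a different kind. The minimax rate for the intercept and the variance component is $(\log\cdots\log J)^{-n}$. The area size determines the exponent, and the spread of the tail indices determines the number of logarithms. To our knowledge, neither the upper nor the lower bound has been obtained before.

Section 2 gives the model and an estimator. Section 3 states the minimax rates and the identifiability results. Section 4 discusses their scope. The proofs are in the supplementary material that follows.

## 2 Model and method

### 2.1 Mixed effects model with unknown random effects distribution

We observe $(Y_{ij},X_{ij})$ for $i=1,\dots,n$ and $j=1,\dots,J$. The covariates are i.i.d. from a fixed distribution with support $\mathcal X$. The unobserved coefficients $V_j=\theta_{\rm A}+U_j\in\mathbb R^{p_{\rm A}}$ are i.i.d. from $G$ and independent of the covariates. Given these variables, the responses are independent, positive and continuously distributed, with survival function

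$$\bar F(y\mid v,x)=y^{-\alpha(v,x)}\mathcal L(y;v,x),\qquad \alpha(v,x)=\exp(-v^\top x_{\rm A}-\theta_{\rm B}^\top x_{\rm B}).\tag{1}$$

Here $x=(x_{\rm A},x_{\rm B})\in\mathbb R^{p_{\rm A}+p_{\rm B}}$, the function $\mathcal L$ is slowly varying, and the tail index $\alpha$ is the reciprocal of the EVI. This is the model of Momoki and Yoshida (2023), except that $G$ need not be normal. The unknown parameter is $\vartheta=(\theta_{\rm B},G,\mathcal L)$.

The main example is the nested error model, in which $x_{\rm A}\equiv1$. We then write $x$ for $x_{\rm B}$, so that

$$\alpha(v,x)=\exp(-v-\theta_{\rm B}^\top x),\qquad \theta_{\rm A}=E[V_j],\qquad\sigma^2=\operatorname{var}[V_j].\tag{2}$$

The case $p_{\rm B}=0$ is allowed.

### 2.2 Minimum distance estimator

Consider (2), and fix affinely independent points $\xi_0,\dots,\xi_{p_{\rm B}}\in\mathcal X$. Let $\mathcal Y=\{0\}\cup[1,\infty)$ and define

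$$M_\vartheta(\mathbf y,\mathbf x)=\int\prod_{i=1}^n\bar F(y_i\mid v,x_i)\,dG(v).$$

We write $\|\cdot\|_\infty$ for the supremum over $\mathbf y\in\mathcal Y^n$ and $\mathbf x\in\{\xi_0,\dots,\xi_{p_{\rm B}}\}^n$.

Put $h_J=J^{-1/(np_{\rm B}+2)}$. Among the areas with $\|X_{ij}-x_i\|\le h_J$ for all $i$, let $\hat M(\mathbf y,\mathbf x)$ be the fraction with $Y_{ij}>y_i$ for all $i$. Set it to zero if there is no such area.

Let $\mathcal P$ be the class defined in Section 3.1. The functions $M_\vartheta$ are continuous and vanish at infinity, so some sequence in $\mathcal P$ has a dense image in $\{M_\vartheta:\vartheta\in\mathcal P\}$. Our estimator $\hat\vartheta$ is the first member of this sequence satisfying

$$\|M_{\hat\vartheta}-\hat M\|_\infty\le\inf_{\vartheta\in\mathcal P}\|M_\vartheta-\hat M\|_\infty+h_J.\tag{3}$$

We estimate $\theta_{\rm A}$ and $\sigma^2$ by the mean and variance of $\hat G$.

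## 3 Asymptotic properties

Throughout, $n$ is fixed and $J\to\infty$.

### 3.1 Conditions

Fix $0<a<b$, $K\ge1$, and a continuous nondecreasing function $\beta:(0,\infty)\to(0,\infty)$. Conditions (C1)–(C3) refer to all $y\ge1$, $v,v'\in\operatorname{supp}G$ and $x,x'\in\mathcal X$.

- **(C1)** $\mathcal L$ is continuous, and $|\mathcal L(y;v,x)-c(v,x)|\le Ky^{-\beta(\alpha(v,x))}$ for some $c(v,x)\in(0,K]$.
- **(C2)** $a\le\alpha(v,x)\le b$ and $c(v,x)\ge1/K$.
- **(C3)** $|\mathcal L(y;v,x)-\mathcal L(y;v',x')|\le K(|v-v'|+\|x-x'\|)$.
- **(C4)** $\mathcal X$ is bounded, and $\inf_{0<h\le1}h^{-p_{\rm B}}P(\|X_{ij}-\xi_l\|\le h)>0$ for each $l$.

(C1) is a uniform version of the condition of Hall (1982). Student tails correspond to $\beta\equiv2$, and the Burr survival function $1/(1+y^\alpha)$ corresponds to $\beta(\alpha)=\alpha$. (C3) says that areas with similar random effects have similar distributions. (C4) covers discrete and continuous covariates.

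Let $\mathcal P$ be the class of nested error models satisfying (C1)–(C3). The rates depend on the iterates $T^k$ of the map

$$T(\alpha)=\alpha+\beta(\alpha).$$

### 3.2 Minimax rates

Write $\log_1=\log$ and $\log_{k+1}=\log\circ\log_k$. Let $W$ be the Wasserstein distance of order one.

**Theorem 1.** *Suppose that (C4) holds, $n\ge2$, $K\ge4(1+b)$, and*

$$T^{m-1}(a)<b<T^m(a)\tag{4}$$

*for an integer $m\ge1$. Then, with infima over all estimators,*

$$\inf_{\tilde\theta_{\rm A}}\sup_{\mathcal P}E|\tilde\theta_{\rm A}-\theta_{\rm A}|\asymp\inf_{\tilde\sigma^2}\sup_{\mathcal P}E|\tilde\sigma^2-\sigma^2|\asymp(\log_mJ)^{-n},$$

$$\inf_{\tilde G}\sup_{\mathcal P}E\,W(\tilde G,G)\asymp(\log_mJ)^{-1}.$$

*The estimator (3) attains all three rates. It also satisfies*

$$\sup_{\mathcal P}E\|\hat\theta_{\rm B}-\theta_{\rm B}\|=O(h_J^\kappa),\qquad\kappa=\frac{\beta(a)}{2b+\beta(a)}.$$

**Remark 1.** The logarithms arise as follows. Up to an error of order $y^{-T(a)}$, the marginal tail is a weighted Laplace transform of the distribution of tail indices, evaluated at $\log y$. Hence only indices in $[a,T(a))$ are directly visible. Lighter tails are hidden by the second-order terms of heavier areas.

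The second observation reveals the full response distributions of the visible areas. These can be subtracted, which exposes the next range of indices. Each inversion turns an accuracy $\epsilon$ into $1/\log(1/\epsilon)$. The lower bound shows that no method can avoid any of these losses.

**Remark 2.** The common slope has a polynomial rate, because comparison within an area cancels the random effect. A related cancellation is used by Liu and Wang (2025). We do not claim that the exponent $\kappa$ is optimal. In contrast, accuracy $\delta$ for $\theta_{\rm A}$ requires

$$J=\exp\cdots\exp\{\Theta(\delta^{-1/n})\}$$

areas, with $m$ exponentials. No fixed area size lowers this tower.

**Corollary 1.** *If $\beta$ is constant, Theorem 1 holds with $m=\lceil(b-a)/\beta\rceil$. If $\beta(\alpha)=\rho\alpha$, it holds with $m=\lceil\log(b/a)/\log(1+\rho)\rceil$. In each case, the ratio is assumed not to be an integer.*

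**Remark 3.** Moderate heterogeneity already gives $m>1$. For negative cryptocurrency returns, Momoki and Yoshida (2023) report $\hat\theta_{\rm A}=-1.337$ and $\hat\sigma^2=0.074$. Two standard deviations around the mean correspond to baseline tail indices in $[2.21,6.56]$. This range gives $m=3$ for $\beta\equiv2$ and $m=2$ for $\beta(\alpha)=\alpha$. Their areas are large, so these figures only illustrate the size of $m$.

### 3.3 Identifiability

The next result allows random slopes and unbounded random effects, including Gaussian ones.

**Theorem 2.** *Consider the models (1) that satisfy (C1) for some $K$.*

1. *Suppose that $\inf\beta>0$ and $\mathcal X$ spans $\mathbb R^{p_{\rm A}+p_{\rm B}}$. If $n\ge p_{\rm A}+1$, then the distribution of the data from one area determines $\theta_{\rm B}$ and $G$.*
2. *If $n=p_{\rm A}$, $p_{\rm B}=0$, and $\mathcal X$ consists of the coordinate unit vectors, then it does not determine $G$.*
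3. *Let $\beta(\alpha)=\alpha$. For every $n$, there are two nested error models satisfying (C1) and (C3) that have the same data distribution but different values of both $\theta_{\rm A}$ and $\sigma^2$.*

Part 3 is the case $m=\infty$. When tail indices accumulate at zero and $T(\alpha)=2\alpha$, the subtraction in Remark 1 has no first step.

## 4 Discussion

We have shown that additional areas can remove the bias of Pareto-type modeling even when the areas stay small. For the common slope the cost is polynomial. For the intercept, the variance component and the random effects distribution, it is a tower of exponentials.

Several questions remain. In the boundary case $b=T^m(a)$, our arguments give lower bounds with $\log_m$ and upper bounds with $\log_{m+1}$. Theorem 1 concerns an unknown, compactly supported $G$, and our least favorable distributions are discrete. It makes no claim about rates in the Gaussian submodel. The estimator (3) uses the constants of the class and is not intended as an algorithm. Finally, we have not determined the rates with random slopes.

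## Supplementary material: Proof of theorems

We use the following symbols and facts.

- $C$ is a positive constant that may change between lines. It depends only on $n,a,b,\beta,K$, the design, and auxiliary quantities fixed in terms of these. A prime marks a second model.
- For a polynomial $q(z)=\sum_iq_iz^i$, put $|q|_r=\sum_i|q_i|r^i$. This norm is submultiplicative. For a function $S$ on $[1,\infty)$, put $q[S]=\sum_iq_iS(e^i)$.
- If $q$ has degree at most $d$ and $|q|\le1$ on $[0,1]$, then $|q|_1\le14^d$. Indeed, Bernstein's growth inequality bounds $q$ by $7^d$ on the unit disc, and Cauchy's estimate bounds each coefficient.
- By Jackson's theorem, a function on $[0,1]$ whose $(s-1)$th derivative is $L$-Lipschitz lies within $C_sLN^{-s}$ of a polynomial of degree at most $N$, for $N\ge s$ (see DeVore and Lorentz 1993).

Pairing polynomial approximation with moment matching is a standard technique (see Lepski, Nemirovski, and Spokoiny 1999). The amplification in Lemma 3 is the usual majority polynomial (see Buhrman et al. 2007), and Lemma 4 is a variant of Prouhet's classical construction. The use of Laplace transform decay in Theorem 2 parallels local uniqueness arguments in inverse spectral theory (see Simon 1999).

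### S.1 Upper bounds

By (C2) at the points $\xi_l$, both $\theta_{\rm B}$ and $\operatorname{supp}G$ are bounded uniformly over $\mathcal P$. By (C1)–(C3) and the boundedness of $y^{-a}\log y$, the functions $c$ and $\bar F(y\mid\cdot,\cdot)$ are Lipschitz, uniformly in $y\in\mathcal Y$ and $\vartheta\in\mathcal P$.

**Lemma 1.** *Under (C4), $\sup_{\mathcal P}E\|M_{\hat\vartheta}-M_\vartheta\|_\infty\le Ch_J$.*

*Proof.* Fix $\mathbf x$. The number $Z$ of areas used by $\hat M(\cdot,\mathbf x)$ is binomial with mean at least $Jh_J^{np_{\rm B}}/C=h_J^{-2}/C$. Given which areas are used, their response vectors are i.i.d., with a joint survival function within $Ch_J$ of $M_\vartheta(\cdot,\mathbf x)$. Orthants form a Vapnik–Chervonenkis class. The expected uniform error is therefore at most

$$Ch_J+CE(Z+1)^{-1/2}\le Ch_J.$$

There are finitely many $\mathbf x$, and (3) gives $\|M_{\hat\vartheta}-M_\vartheta\|_\infty\le2\|\hat M-M_\vartheta\|_\infty+h_J$. ∎

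**Lemma 2.** *If $\vartheta,\vartheta'\in\mathcal P$ and $\|M_\vartheta-M_{\vartheta'}\|_\infty\le\epsilon$, then $\|\theta_{\rm B}-\theta_{\rm B}'\|\le C\epsilon^\kappa$.*

*Proof.* We may assume that $\epsilon$ is small. Fix $l\ge1$ and put $\lambda=\exp\{-\theta_{\rm B}^\top(\xi_l-\xi_0)\}\in[a/b,b/a]$. By (C1) and (C2),

$$B(s,t):=\int\bar F(e^s\mid v,\xi_0)\bar F(e^t\mid v,\xi_l)\,dG=\Psi(s+\lambda t)\{1+O(e^{-\beta(a)\min(s,t)})\},$$

where $\Psi(s)=\int c(v,\xi_0)c(v,\xi_l)e^{-s\alpha(v,\xi_0)}dG$. The derivative of $\log\Psi$ is at most $-a$. The same statements hold in the second model. Thus, for large $t$,

$$\left|\log\frac{B(t+\lambda,t)}{B(t,t+1)}\right|\le Ce^{-\beta(a)t},\qquad\left|\log\frac{B'(t+\lambda,t)}{B'(t,t+1)}\right|\ge a|\lambda-\lambda'|-Ce^{-\beta(a)t}.$$

All four probabilities are at least $e^{-2bt}/C$, and $|B-B'|\le\epsilon$. Hence $|\lambda-\lambda'|\le C(e^{-\beta(a)t}+\epsilon e^{2bt})$. Take $e^{-t}=\epsilon^{1/(2b+\beta(a))}$ and use the affine independence of the $\xi_l$. ∎

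**Lemma 3.** *Let $0<r_1<r_2<1$ and $A\ge1$. There are a constant $C_0$ and polynomials $\chi_N$, $N\ge1$, with $0\le\chi_N\le1$ on $[0,1]$ and*

$$1-\chi_N\le A^{-N}\ \text{on }[r_2,1],\qquad|\chi_N|_{r_1}\le A^{-N},\qquad|\chi_N|_1\le C_0^N.$$

*Proof.* Let $\psi(z)=1-(1-z^d)^L$ with $L=\lceil(r_1r_2)^{-d/2}\rceil$. As $d\to\infty$,

$$|\psi|_{r_1}=(1+r_1^d)^L-1\to0,\qquad\sup_{[r_2,1]}(1-\psi)\le\exp(-Lr_2^d)\to0.$$

Fix $d$ so that both quantities are at most $1/(8A)$, and put

$$\chi_N=\sum_{i=N}^{2N}\binom{2N}{i}\psi^i(1-\psi)^{2N-i}.$$

On $[0,1]$ this is a binomial probability. On $[r_2,1]$ we have $1-\chi_N\le4^N(8A)^{-N}$. Submultiplicativity gives $|\chi_N|_{r_1}\le4^N(8A)^{-N}2^N$ and $|\chi_N|_1\le(1+2|\psi|_1)^{2N}$. ∎

**Proposition 1.** *Suppose that (4) holds. If $\vartheta,\vartheta'\in\mathcal P$ and $\|M_\vartheta-M_{\vartheta'}\|_\infty\le\epsilon$ with $\epsilon$ sufficiently small, then*

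$$W(G,G')\le\frac C{\log_m(1/\epsilon)},\qquad|\theta_{\rm A}-\theta_{\rm A}'|+|\sigma^2-\sigma'^2|\le\frac C{\{\log_m(1/\epsilon)\}^n}.$$

*Proof.* Let $H$ be the distribution of $\alpha=\alpha(V_j,\xi_0)$. Regard $c$ and $S_y=S(y)=\bar F(y\mid\cdot,\xi_0)$ as functions of $\alpha$. Extend each from $\operatorname{supp}H$ to $[a,b]$, keeping its bounds and Lipschitz constant. In particular, $S_0\equiv1$. Do the same for the second model.

Since $v=-\log\alpha-\theta_{\rm B}^\top\xi_0$, Lemma 2 reduces the claims to the corresponding bounds for $W(H,H')$ and for the first two moments of $\log\alpha$.

Put $a_0=a$, $a_m=b$, and $a_{k+1}=T(a_k)-2\eta$ for $0\le k\le m-2$. By (4), we can fix $\eta>0$ so small that

$$a_k+\eta\le a_{k+1},\qquad a_{k+1}+\eta<T(a_k)\qquad(0\le k<m).$$

Let $\omega_0\equiv1$. For $k\ge1$, let $\omega_k$ be zero below $a_k$, one above $a_k+\eta$, and linear in between. Then $\omega_k(1-\omega_{k+1})=\omega_k-\omega_{k+1}$, and these $m$ functions sum to one on $[a,b]$. Define

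$$\mathcal E_k=\sup_{\mathbf y\in\mathcal Y^n}\left|\int\omega_k\prod_iS_{y_i}\,dH-\int\omega_k\prod_iS'_{y_i}\,dH'\right|.$$

We have $\mathcal E_0\le\epsilon_0:=\epsilon$. Suppose inductively that $\mathcal E_k\le\epsilon_k$, where $\epsilon_k$ is small. Polynomials inside integrals are evaluated at $z=e^{-\alpha}$.

*Step 1: removing the second-order terms.* Apply Lemma 3 with

$$r_1=e^{-T(a_k)},\qquad r_2=e^{-a_{k+1}-\eta},\qquad A=2\cdot14^{2n}.$$

For $\alpha\in\operatorname{supp}H$ with $\alpha\ge a_k$, condition (C1) gives $|p[S]-c\,p(e^{-\alpha})|\le K|p|_{r_1}$ for every polynomial $p$. Let $q$ have degree at most $2nN$, with $|q|\le1$ on $[0,1]$. At these $\alpha$,

$$(q\chi_N)[S]=cq\chi_N+O(2^{-N}),\qquad\chi_N[S]=c\chi_N+O(2^{-N}).$$

The same holds in the second model.

Let $1\le l\le n$ and $y\in\mathcal Y$, with $y=0$ if $l=n$. The product $(q\chi_N)[S]\,(\chi_N[S])^{l-1}S_y$ is a linear combination of the products appearing in $\mathcal E_k$. Its coefficients have absolute sum at most $C_1^N$, for a constant $C_1\ge1$. Choose

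$$N=N_k=\lfloor\log(1/\epsilon_k)/\log(2C_1)\rfloor.$$

Then $C_1^N\epsilon_k\le2^{-N}$, and so

$$\left|\int\omega_kq\chi_N^lc^lS_y\,dH-\int\omega_kq\chi_N^lc'^lS_y'\,dH'\right|\le C2^{-N}.\tag{5}$$

*Step 2: recovering one range of indices.* Let $\|\phi\|_{\rm L}$ be the supremum norm of $\phi$ plus its Lipschitz constant. For measures on $[a,b]$, write $\nu\approx\nu'$ if

$$\left|\int(\omega_k-\omega_{k+1})\phi\,d(\nu-\nu')\right|\le C\|\phi\|_{\rm L}/N\quad\text{for all Lipschitz }\phi.$$

Up to the value of $C$, this relation is transitive. It is also preserved when both sides are multiplied by a function with bounded $\|\cdot\|_{\rm L}$, such as $c$, $c'$, $1/c$, $1/c'$, $S_y$ or $S_y'$.

Let $\|\phi\|_{\rm L}\le1$, and extend $\phi$ constantly outside $[a,b]$. As a function of $z$, the product $f=(1-\omega_{k+1})\phi$ is Lipschitz on $[0,1]$ and vanishes on $[0,r_2]$. Its Jackson polynomial $q$ of degree $N$ satisfies

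$$|q\chi_N^l-f|\le|q-f|+|f|(1-\chi_N^l)\le C/N.$$

Applying (5) with $l=1$ and $l=2$ gives, uniformly in $y$,

$$cH\approx c'H',\qquad cS_yH\approx c'S_y'H',\qquad c^2H\approx c'^2H'.$$

The first and third relations give $c^2H\approx c'^2H'\approx cc'H$, so $cH\approx c'H$. Hence $c'H\approx c'H'$, and therefore $H\approx H'$.

The first two relations give $cS_yH\approx c'S_y'H'\approx cS_y'H$, so $S_yH\approx S_y'H$. Replacing one factor at a time, we obtain

$$\Big(\prod_iS_{y_i}\Big)H\approx\Big(\prod_iS'_{y_i}\Big)H\approx\Big(\prod_iS'_{y_i}\Big)H'.$$

Taking $\phi\equiv1$ yields $\mathcal E_{k+1}\le\epsilon_k+C/N_k=:\epsilon_{k+1}$. By induction, $N_k\asymp\log_{k+1}(1/\epsilon)$ for $0\le k<m$. Summing the relations $H\approx H'$ over $k$ proves the bound on $W(H,H')$.

*Step 3: smooth functionals.* Let $f$ be $\log\alpha$ or $(\log\alpha)^2$, plus a constant that makes $f\ge1$ on $[a,b]$. Write $N=N_{m-1}$ and $\omega=\omega_{m-1}$.

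The integral $\int f(1-\omega)\,d(H-H')$ is zero if $m=1$. Otherwise it is $O(1/N_{m-2})=o(N^{-n})$ by Step 2. Take a polynomial $\tilde f$ of degree $N$ within $CN^{-n}$ of $f$ on $[a,b]$. Then $\tilde f\ge0$ there, and it remains to show that

$$\int\tilde f\omega\,d(H-H')=O(N^{-n}).\tag{6}$$

Choose polynomials $g,g'$ of degree $N$ with $|1-cg|+|1-c'g'|\le C/N$ on $[a,b]$. We obtain $\tilde f$, $g$ and $g'$ by applying Jackson's theorem to extensions to $z\in[0,1]$, so all three are bounded on $[0,1]$.

For $k=m-1$ we have $\chi_N=1+O(2^{-N})$ at every $\alpha\in[a,b]$. Thus $\chi_N$ can be deleted from (5). The polynomial $1-(1-cg)^n$ involves only the powers $c,\dots,c^n$, so (5) gives

$$\int\tilde f\omega\,d(H-H')=\int\tilde f\omega(1-cg)^n\,dH-\int\tilde f\omega(1-c'g)^n\,dH'+O(2^{-N}).\tag{7}$$

The first integral on the right is $O(N^{-n})$. If $n=2$, the second integral is nonnegative. This proves one side of (6), and exchanging the models proves the other.

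If $n\ge3$, put $\Delta=g-g'$ and $B_j=\int\omega\Delta^{2j}\,d(H+H')$. For $0\le j<n$, formula (5) with $l=1,2,3$ gives

$$\int\omega\Delta^{2j}c'(1-c'g)^2\,dH'=\int\omega\Delta^{2j}c(1-cg)^2\,dH+O(2^{-N})\le CN^{-2}B_j+C2^{-N}.$$

Since $c'\Delta=(1-c'g')-(1-c'g)$, we have $\Delta^2\le C\{c'(1-c'g)^2+N^{-2}\}$. Combining these bounds with their counterparts for the exchanged models gives

$$B_{j+1}\le CN^{-2}B_j+C2^{-N}.$$

Hence $B_n\le CN^{-2n}$, and the Cauchy–Schwarz inequality gives $\int\omega|\Delta|^n\,dH'\le CN^{-n}$. Because $|1-c'g|\le C(|\Delta|+N^{-1})$, the second integral on the right of (7) is $O(N^{-n})$. This proves (6). ∎

### S.2 Lower bounds

We perturb the lightest-tailed areas and then cancel the effect on the data, using the second-order terms of successively heavier areas.

Let $P_\alpha(y)=\alpha y^{-\alpha-1}$, $y\ge1$, be the Pareto density. For a function $R$ of one or more variables in $[1,\infty)$, put

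$$\|R\|_\tau=\int|R(\mathbf y)|\prod_iy_i^\tau\,d\mathbf y.$$

The reference density $Q_*=P_{2T(b)}$ satisfies $\|Q_*\|_\tau\le2$ for $0\le\tau\le T(b)$.

Fix a finite or infinite sequence of intervals $I_k=[t_k,t_k+\eta_k]\subset(0,b]$, $k\ge1$. Put $\tau_0=T(b)$ and $\tau_k=t_k-3\eta_k$, and assume that

$$\tau_k>0,\qquad T(t_k+\eta_k)\le\tau_{k-1},\qquad\eta_k/10\le\eta_{k+1}\le\eta_k,\qquad\sup_kt_k/\eta_k<\infty.\tag{8}$$

Also fix $\alpha_0\in(0,b]$ at distance at least $\eta_1$ from every $I_k$. Constants may depend on these choices, but not on $k$.

A *layer at level $k$ with mesh $h\le\min(\eta_k,1/4)$* is a signed measure $\mu$ on finitely many points of $I_k$ that are at least $h$ apart. Each point carries a density

$$f_\alpha=s_\alpha P_\alpha+(1-s_\alpha)Q_\alpha,\qquad|s_\alpha-\tfrac12|\le h,\qquad\|Q_\alpha-Q_*\|_{\tau_{k-1}}\le h,$$

where $Q_\alpha$ is a probability density. We write $R(\mu)=\int f_\alpha^{\otimes n}\,d\mu(\alpha)$, and $\|\mu\|$ denotes total variation.

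**Lemma 4.** *For $N\ge1$, there are probability measures $\pi_0,\dots,\pi_n$ with disjoint supports in $\{0,\dots,nN\}$ that have the following property. Map them into $I_k$ by a common affine map. If $\Phi$ is a Banach-valued holomorphic function bounded by $B$ on the disc $|\alpha-t_k|\le2\eta_k$, then*

$$\left\|\int\Phi\,d(\pi_j-\pi_0)\right\|\le4B2^{-N}.$$

*Proof.* Let $Z$ be the sum of $N$ independent uniform variables on $\{0,\dots,n\}$. Let $\pi_j$ be its distribution given $Z\equiv j\pmod{n+1}$. The generating function of $Z$ vanishes to order $N$ at each $(n+1)$th root of unity $\zeta\ne1$. Thus $E[Z^i\zeta^Z]=0$ for $i<N$, and the $\pi_j$ share all moments of order less than $N$. By Cauchy's estimate, the Taylor polynomial of $\Phi$ at $t_k$ of degree $N-1$ has error at most $2B2^{-N}$ on $I_k$. ∎

On this disc, $\|P_\alpha\|_{\tau_k}=|\alpha|/(\operatorname{Re}\alpha-\tau_k)\le2+t_k/\eta_k$. Lemma 4 therefore applies in the norm $\|\cdot\|_{\tau_k}$, with $B\le C$, to

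$$\Phi(\alpha)=\{sP_\alpha+(1-s)Q\}^{\otimes n},\qquad0\le s\le1,\quad\|Q\|_{\tau_k}\le3.\tag{9}$$

**Lemma 5.** *Let $D,N\ge1$ and $h=\eta_k/\{D(nN+1)\}\le1/4$. Suppose that $R=\sum_{l=1}^Dw_lQ_l^{\otimes n}$, where the $Q_l$ are probability densities with $\|Q_l-Q_*\|_{\tau_{k-1}}\le h$. There is a layer $\mu$ at level $k$ with mesh $h$, at most $D(nN+1)$ points, and total mass $\sum_lw_l$, such that*

$$\|\mu\|\le Ch^{-n}\sum_l|w_l|,\qquad\|R(\mu)-R\|_{\tau_k}\le C2^{-N}h^{-n}\sum_l|w_l|.$$

*Proof.* Split the grid $t_k+ih$, $0\le i<D(nN+1)$, into $D$ consecutive blocks of equal size. Let $\pi_{l,j}$ be the copy of $\pi_j$ on block $l$.

Put $s_j=1/2+jh/n$ and $\ell_j=\prod_{i\ne j}s_i/(s_i-s_j)$ for $0\le j\le n$. Then $|\ell_j|\le(n/h)^n$ and $\sum_j\ell_j=1$. Lagrange extrapolation to $s=0$ gives, for every $\alpha$,

$$\sum_{j=0}^n\ell_j\{s_jP_\alpha+(1-s_j)Q_l\}^{\otimes n}=Q_l^{\otimes n}.\tag{10}$$

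Define $\mu=\sum_{l,j}w_l\ell_j\pi_{l,j}$, and take $(s_\alpha,Q_\alpha)=(s_j,Q_l)$ on the support of $\pi_{l,j}$. In the $(l,j)$ term of $R(\mu)$, the integrand has the form (9). By Lemma 4, replacing $\pi_{l,j}$ by $\pi_{l,0}$ changes this term by at most $C|w_l\ell_j|2^{-N}$. After all these replacements the sum equals $R$, by (10). ∎

The next lemma allows the error of one layer to serve as the input of the next.

**Lemma 6.** *Let $0\le\tau\le T(b)$ and $0<h\le1$. Suppose that $R$ is a linear combination of at most $d$ functions $f^{\otimes n}$ with $\|f\|_\tau<\infty$. Then*

$$R=\sum_{l=1}^Dw_lQ_l^{\otimes n},\qquad D=(6d)^n,\qquad|w_l|\le Ch^{-n}\|R\|_\tau,$$

*where the $Q_l$ are probability densities with $\|Q_l-Q_*\|_\tau\le h$.*

*Proof.* By Auerbach's lemma, the span of the functions $f$ has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are integrals against functions bounded by $y^\tau$. Hence the coefficients of $R$ in the basis $e_{i_1}\otimes\cdots\otimes e_{i_n}$ are at most $\|R\|_\tau$ in absolute value.

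Let $e_i^\pm$ be the positive and negative parts of $e_i$, and define the probability densities

$$Q_i^\pm=\frac h3e_i^\pm+\Big(1-\frac h3\int e_i^\pm\Big)Q_*.$$

They satisfy $\|Q_i^\pm-Q_*\|_\tau\le h$ and $e_i=(3/h)(Q_i^+-Q_i^-)+(\int e_i)Q_*$. Thus $R$ is a combination of at most $(3d)^n$ products $g_1\otimes\cdots\otimes g_n$ of probability densities within $h$ of $Q_*$. The coefficients are bounded by $(3/h)^n\|R\|_\tau$.

Because $R$ is symmetric, each product may be replaced by its symmetrization. By polarization, this equals

$$\frac1{n!}\sum_{\emptyset\ne A\subset\{1,\dots,n\}}(-1)^{n-|A|}|A|^n\Big(|A|^{-1}\sum_{i\in A}g_i\Big)^{\otimes n}.$$

Each average is again a probability density within $h$ of $Q_*$. Adding zero terms if necessary gives exactly $D$ terms. ∎

**Proposition 2.** *Suppose that (8) holds. Let $N_1$ be sufficiently large and put $N_{k+1}=\lceil2^{N_k/(4n)}\rceil$. There are two pairs of nested error models with the following properties.*

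- *All four models have $\theta_{\rm B}=0$, a function $\mathcal L$ free of $x$, and tail indices in $\{\alpha_0\}\cup\bigcup_kI_k$. They satisfy (C1) and (C3) with $K=4(1+b)$ and $c\ge1/4$.*
- *In the first pair, both $\theta_{\rm A}$ and $\sigma^2$ differ by at least $N_1^{-n}/C$. In the second, the random effects distributions are at Wasserstein distance at least $N_1^{-1}/C$.*
- *Within each pair, the response densities of one area are at $L^1$ distance at most $C2^{-N_m}$ if there are $m$ intervals. They coincide if there are infinitely many intervals.*

*Proof.*

*Step 1: the first layer.* Put $h_1=\eta_1/\{2(nN_1+1)\}$. For the first pair, apply Lemma 5 with $k=1$, $N=N_1$, $D=2$, $Q_1=Q_2=Q_*$ and $w_2=-w_1=\delta h_1^n$. Here $\delta>0$ is a small constant fixed in Step 4. Since $R=0$, the resulting layer $\mu_1$ satisfies

$$\|\mu_1\|\le C\delta\le1/2,\qquad\|R(\mu_1)\|_{\tau_1}\le C2^{-N_1}.$$

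For the second pair, take $\mu_1=(\pi_{1,0}-\pi_{1,1})/4$ on the same grid, with $s_\alpha=1/2$ and $Q_\alpha=Q_*$. Lemma 4 gives the same bound on $R(\mu_1)$. In both cases $\mu_1$ has total mass zero and at most $N_1^2$ points.

*Step 2: further layers.* Suppose that $\mu_1,\dots,\mu_k$ each have total mass zero and together have at most $N_k^2$ points. Suppose also that $R_k=\sum_{i\le k}R(\mu_i)$ satisfies $\|R_k\|_{\tau_k}\le C2^{-N_k}$. Every density used so far has finite $\|\cdot\|_{\tau_k}$ norm. Put

$$D=(6N_k^2)^n,\qquad h=\frac{\eta_{k+1}}{D(nN_{k+1}+1)}.$$

Apply Lemma 6 to $-R_k$ with $\tau=\tau_k$. Then apply Lemma 5 at level $k+1$ with $N=N_{k+1}$, and call the resulting layer $\mu_{k+1}$. Its total mass is $-\int R_k=0$.

For large $N_1$, we have $N_{k+1}\ge10N_k$ and $1/\eta_{k+1}\le N_k$ for all $k$. Therefore

$$h^{-n}\sum_l|w_l|\le CDh^{-2n}2^{-N_k}\le CD^{2n+1}N_k^{2n}2^{-N_k/2}.$$

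Since $D$ is polynomial in $N_k$, taking $N_1$ large gives, uniformly in $k$,

$$\|\mu_{k+1}\|\le2^{-N_k/3},\qquad\|R_{k+1}\|_{\tau_{k+1}}\le2^{-N_{k+1}}.\tag{11}$$

The number of points is at most $N_k^2+D(nN_{k+1}+1)\le N_{k+1}^2$. This closes the induction.

*Step 3: the models.* Let $\mu=\sum_k\mu_k$. It has total mass zero and $\|\mu\|\le1$. Let the tail index $\alpha=e^{-v}$ have distribution

$$H^\pm=\mu^\pm+(1-\|\mu\|/2)\delta_{\alpha_0},$$

where $\delta_{\alpha_0}$ is a point mass. Given $\alpha$, let the response have density $f_\alpha$, with $f_{\alpha_0}=(P_{\alpha_0}+Q_*)/2$. The two response densities of an area differ by $\sum_kR(\mu_k)$. The last assertion of the proposition follows from Step 1, (11) and $\|\cdot\|_0\le\|\cdot\|_{\tau_k}$.

Let a bar denote a survival function. At a point of a layer with mesh $h$,

$$\mathcal L_\alpha(y)=s_\alpha+(1-s_\alpha)y^\alpha\bar Q_\alpha(y).$$

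By (8) and Markov's inequality, $\bar Q_\alpha(y)\le3y^{-T(\alpha)}$. Thus (C1) holds with $c=s_\alpha\in[1/4,3/4]$, and it also holds at $\alpha_0$.

The function $\mathcal L_\alpha^*(y)=\{1+y^{\alpha-2T(b)}\}/2$ is 1-Lipschitz in $v$ and equals $\mathcal L_\alpha$ at $\alpha_0$. On a layer with mesh $h$,

$$|\mathcal L_\alpha-\mathcal L_\alpha^*|=\left|(s_\alpha-\tfrac12)(1-y^\alpha\bar Q_*)+(1-s_\alpha)y^\alpha(\bar Q_\alpha-\bar Q_*)\right|\le2h.$$

Any two distinct points are separated by at least the larger of their meshes. Hence

$$|\mathcal L_\alpha-\mathcal L_{\alpha'}|\le|v-v'|+4|\alpha-\alpha'|\le(1+4b)|v-v'|,$$

which is (C3).

*Step 4: separation.* Put $u(\alpha)=\log(\alpha/\alpha_0)$ and $\lambda=\int u\,d|\mu|$. The differences between the two means and the two variances of $V_j$ are

$$-\int u\,d\mu\qquad\text{and}\qquad\int(u^2-\lambda u)\,d\mu.$$

By (8), $|u|\le Ck$ on $I_k$. By (11), the layers with $k\ge2$ contribute $O(2^{-N_1/3})$ to these integrals and to $\lambda$.

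For the first pair, fix $\delta$ so small that $|\lambda|\le\min_{I_1}|u|$ for all large $N_1$. Let $\Phi$ be $u$ or $u^2-\lambda u$. Its derivative on $I_1$ has constant sign and is bounded away from zero. Lemma 4 and $\sum_j\ell_j=1$ give

$$\int\Phi\,d\mu_1=\delta h_1^n\int\Phi\,d(\pi_{2,0}-\pi_{1,0})+O(2^{-N_1}).$$

The measure $\pi_{2,0}$ is the translate of $\pi_{1,0}$ by $\eta_1/2$. Both differences are therefore at least $N_1^{-n}/C$ in absolute value.

For the second pair, use the 1-Lipschitz test function

$$v\mapsto\min\{1,\operatorname{dist}(v,-\log\operatorname{supp}\pi_{1,1})\}.$$

The first layer contributes at least $h_1/(4b)$, and the other layers contribute $O(2^{-N_1/3})$. ∎

### S.3 Proof of Theorem 1

By Lemma 1 and Markov's inequality, $\|M_{\hat\vartheta}-M_\vartheta\|_\infty\le h_J^{1/2}$ outside an event of probability $O(h_J^{1/2})$. All losses are bounded on $\mathcal P$, and $\log_m(h_J^{-1/2})\asymp\log_mJ$. Proposition 1 gives the three upper bounds. The bound for $\hat\theta_{\rm B}$ follows from Lemmas 1 and 2 and Jensen's inequality.

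For the lower bounds, take $m$ intervals with

$$\eta_k=\eta,\qquad t_m=a+3\eta,\qquad t_k=T(t_{k+1}+\eta)+3\eta,\qquad\alpha_0=a.$$

As $\eta\to0$, we have $t_1+\eta\to T^{m-1}(a)<b$. For a small fixed $\eta$, condition (8) therefore holds and the models of Proposition 2 belong to $\mathcal P$.

Take $N_1=\lceil12n\log_mJ\rceil$. If $k<m$ and $N_k\ge12n\log_{m+1-k}J$, then for large $J$,

$$N_{k+1}\ge(\log_{m-k}J)^{3\log2}\ge12n\log_{m-k}J.$$

Hence $N_m\ge12n\log J$. Within each pair, the total variation distance between the distributions of the full data is at most $CJ2^{-N_m}\to0$. By Le Cam's two-point inequality, every estimator has maximum risk at least a constant times the separation in Proposition 2. Since $N_1\asymp\log_mJ$, the lower bounds follow. ∎

### S.4 Proof of Theorem 2

*Part 1.* We use a classical fact. If a finite signed measure $\nu$ on $[0,\infty)$ satisfies $\int e^{-t\lambda}d\nu(\lambda)=O(e^{-\tau t})$ as $t\to\infty$, then $\nu$ vanishes on $[0,\tau)$. To see this by Phragmén's argument, let $s<\tau$ be a non-atom of $\nu$. Expanding the exponential gives

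$$\left|\int\{1-\exp(-e^{t(s-\lambda)})\}\,d\nu(\lambda)\right|\le C\sum_{j\ge1}\frac{e^{-jt(\tau-s)}}{j!}\to0,$$

while the integral converges to $\nu([0,s))$.

Suppose that two models have the same data distribution. By continuity, $M_\vartheta(\mathbf y,\mathbf x)=M_{\vartheta'}(\mathbf y,\mathbf x)$ for all $\mathbf y\in\mathcal Y^n$ and $\mathbf x\in\mathcal X^n$.

Put $d=p_{\rm A}$ and $\beta_0=\inf\beta$. Choose $x_1,\dots,x_d\in\mathcal X$ whose A-components are linearly independent. In each model, reparametrize $v$ by $\boldsymbol\alpha=(\alpha(v,x_i))_{i\le d}$. Let $H$ be its distribution, and put

$$\Lambda=\sum_i\alpha_i,\qquad\Gamma=\prod_ic(v,x_i),\qquad S_{y,x}=\bar F(y\mid v,x).$$

We show by induction on $k$ that, on $\{\Lambda<k\beta_0\}$, we have $H=H'$ and $S_{y,x}=S'_{y,x}$ almost everywhere for each $(y,x)\in\mathcal Y\times\mathcal X$. For $k=0$ there is nothing to prove.

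Assume the claim for $k$. Evaluate $M_\vartheta=M_{\vartheta'}$ at $(e^{t+s_i},x_i)$ for $i\le d$, where $s_i\ge0$, and at $(y,x)$ in position $d+1$. Set any remaining $y_i$ to zero. The contributions from $\{\Lambda<k\beta_0\}$ cancel, so (C1) gives

$$\int_{\Lambda\ge k\beta_0}e^{-t\Lambda-\mathbf s^\top\boldsymbol\alpha}\,(\Gamma S_{y,x}\,dH-\Gamma'S'_{y,x}\,dH')=O(e^{-(k+1)\beta_0t}).$$

For each $\mathbf s$, apply the classical fact to the image of the measure under $\Lambda$. Uniqueness of the Laplace transform in $\mathbf s$ then yields

$$\Gamma S_{y,x}H=\Gamma'S'_{y,x}H'\quad\text{on }\{k\beta_0\le\Lambda<(k+1)\beta_0\}.$$

Taking $y=0$ gives $\Gamma H=\Gamma'H'$ on this set. Thus $H$ and $H'$ are equivalent there, and $S_{y,x}=S'_{y,x}$ almost everywhere. Since $c(v,x_i)$ is the limit of $y^{\alpha_i}S_{y,x_i}$ along the integers, we obtain $\Gamma=\Gamma'$ and hence $H=H'$. This completes the induction.

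The survival function determines the tail index. So for each $x$, the function $\log\alpha(\cdot,x)$ is the same in both models, $H$-almost everywhere. Taking $p_{\rm A}+p_{\rm B}$ linearly independent points $x$ shows that $(V_j,\theta_{\rm B})$ has the same distribution in both models.

*Part 2.* Let $d=p_{\rm A}$. Given $\mathbf s\in[0,1]^d$, let the response at the $i$th unit vector have density $s_iP_1+(1-s_i)P_{T(1)}$. This satisfies (C1), with tail index $1$ if $s_i>0$ and $T(1)$ if $s_i=0$. Thus $v$ corresponds to the pattern of zeros of $\mathbf s$.

Consider the signed measure

$$\nu=(\delta_0-2\delta_{1/2}+\delta_1)\otimes(\delta_0-\delta_1)^{\otimes(d-1)}.$$

It annihilates all polynomials of degree at most $d$. The joint density of $d$ responses is such a polynomial in $\mathbf s$. Hence the probability measures $2^{-d}\nu^+$ and $2^{-d}\nu^-$ give the same data distribution.

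On the support of each measure, $\mathbf s$ is determined by its pattern of zeros, so each defines a model (1). The all-zero pattern has positive probability under only one of them. Therefore $G\ne G'$.

*Part 3.* Apply Proposition 2 with $T(\alpha)=2\alpha$, $b=\alpha_0=1$, $t_k=10^{-k}$ and $\eta_k=t_k/4$ for all $k\ge1$. Condition (8) holds, since $T(t_{k+1}+\eta_{k+1})=t_k/4=\tau_k$. The first pair of models has the required properties. ∎
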